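# A short proof of the algorithmic characterization of P-matricity

Claude

*Autonomous unpublished manuscript*

Ben Gharbia and Gilbert proved that a nondegenerate real matrix $M$ is a **P**-matrix exactly when there is no vector $q$ for which the Newton-min algorithm, applied to $0\le x\perp(Mx+q)\ge0$, alternates between two distinct points. This note gives a short, self-contained proof of their theorem, with all four of its equivalent conditions. One direction follows from the observation that a step taken from a node never lowers both members of a complementary pair of variables. For the other, the two points of a cycle are written down first and $q$ is fitted to them. The proof needs no theorem of the alternative and no cofactor matrix, and it allows different index sets to define the same node.

**Keywords:** linear complementarity problem, Newton-min algorithm, **P**-matrix, Schur complement, semismooth Newton method, sign reversal.

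**AMS Subject Classification (2010):** 15B99, 49M15, 65K15, 90C33.

### Table of contents

1. Introduction
2. Steps from a node
3. Cycles between adjacent nodes
4. Proof of the characterization

## 1 Introduction

The characterization of **P**-matrices by the Newton-min algorithm first appeared in [3; 2013]. Its authors later found that their argument tacitly assumed that a node determines its index set, and they repaired it in [4; 2018]. Our aim is to prove the same theorem by an argument in which that question never arises.

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, put $w(x):=Mx+q$. The *linear complementarity problem* [5] asks for an $x\in\mathbb R^n$ with

$$
\mathrm{LCP}(M,q):\qquad x\ge0,\quad w(x)\ge0,\quad x^{\mathsf T}w(x)=0 .
$$

For subsets $I,J$ of $[\![1,n]\!]:=\{1,\dots,n\}$, we write $I^c$ for the complement of $I$ and $M_{IJ}$ for the block of $M$ with rows in $I$ and columns in $J$. The *principal minors* are the numbers $\det M_{II}$, with $\det M_{\varnothing\varnothing}:=1$. The matrix is *nondegenerate* if none of them is zero, and it is a **P**-*matrix*, written $M\in\mathbf P$, if all of them are positive. Throughout the note, $M$ is nondegenerate.

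**Definition 1.1 (node)** The *node* $x^{(I)}$ associated with $I\subset[\![1,n]\!]$ is the solution of

$$
x_{I^c}=0,\qquad w(x)_I=0. \tag{1.1}
$$

It exists and is unique because $M_{II}$ is invertible. □

The *Newton-min algorithm* replaces a point $x$ by

$$
x^+:=x^{(\mathcal S(x))},\qquad\text{where}\quad \mathcal S(x):=\{j: x_j>w_j(x)\}. \tag{1.2}
$$

In words, for each $j$, *the step sets to zero the smaller of the two variables $x_j$ and $w_j$*, choosing $x_j$ if they are equal. The algorithm *cycles between $x$ and $y$* when $x^+=y$ and $y^+=x$. Both points are then nodes. Cycles through three or more points are possible even when $M\in\mathbf P$ [2].

The closest earlier work is the proof in [4], which has three substantial parts.

- To exclude cycles when $M\in\mathbf P$, it reassigns index sets to the two nodes, splits the indices into four blocks, and finds the signs of $x-y$ and $M(x-y)$ on these blocks. It then applies a theorem of Fiedler and Pták [6]. We keep this last step and replace the rest by lemma 2.1, which concerns one iteration and one index.
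- For the converse, it relies on a criterion derived from Motzkin's theorem of the alternative [4; lemma 3.1 and proposition 3.2]. A second route [4; proposition 4.4] prescribes $q$ through a bound involving cofactors, takes from [3] the verification that a cycle results, and uses a further lemma to show that the two nodes differ. The idea of exhibiting a cycle between adjacent nodes is due to these authors, and our cycle is a rescaling of one of theirs (remark 3.2). What changes is the verification, which becomes the reading of a four-row table.
- To recover the signs of the minors, it expands cofactors. We use Schur's classical determinant formula, which follows from one column operation.

Two other works are related. Armijo, Bello-Cruz and Haeser [1; theorem 2.1] exclude cycles of length two for a similar Newton iteration with a symmetric positive definite matrix, using a componentwise inequality checked in three cases. The comparison of signs at adjacent nodes also underlies the digraph models of Stickney and Watson [8].

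Section 2 contains the two facts that exclude cycles, section 3 builds a cycle, and section 4 assembles the theorem. No result from the references is used without proof. Numbers and comparisons concerning [4] refer to the report of February 2018. We know the proofs of [3] through that report, and we have not seen the full text of the later journal version of [4].

## 2 Steps from a node

The first lemma is all we need to know about the algorithm in order to exclude cycles.

**Lemma 2.1 (no joint decrease)** *If $x$ is a node, no index $j$ satisfies both $x_j^+<x_j$ and $w_j(x^+)<w_j(x)$.*

PROOF. By (1.1), one of $x_j$ and $w_j(x)$ is zero, so the smaller of the two is nonpositive. The step sets that variable to zero, and hence does not decrease it. □

The second lemma is due to Fiedler and Pták [6]; see also Gale and Nikaidô [7]. We include its standard proof.

**Lemma 2.2 (no sign reversal)** *If $M\in\mathbf P$ and $d\in\mathbb R^n\setminus\{0\}$, then $d_j(Md)_j>0$ for some $j$.*

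PROOF. Suppose not. Let $L:=\{j:d_j\ne0\}$, and let $D$ be the diagonal matrix with entries $\delta_j:=-(Md)_j/d_j\ge0$ for $j\in L$. Then $(M_{LL}+D)d_L=0$. This is impossible, since multilinearity of the determinant gives

$$
\det(M_{LL}+D)=\sum_{K\subset L}\det M_{KK}\prod_{j\in L\setminus K}\delta_j\ \ge\ \det M_{LL}>0. \qquad\square
$$

## 3 Cycles between adjacent nodes

Fix $J\subset[\![1,n]\!]$ and $i\in J^c$, and put $I:=J\cup\{i\}$. Define a vector $d\in\mathbb R^n$ and a number $\sigma$ (a Schur complement) by

$$
d_J:=-M_{JJ}^{-1}M_{J\{i\}},\qquad d_i:=1,\qquad d_{I^c}:=0,\qquad
\sigma:=M_{ii}-M_{\{i\}J}M_{JJ}^{-1}M_{J\{i\}},
$$

where $\sigma=M_{ii}$ if $J=\varnothing$. Then

$$
(Md)_J=0\qquad\text{and}\qquad (Md)_i=\sigma. \tag{3.1}
$$

Since $d_i=1$, replacing column $i$ of $M_{II}$ by $M_{II}d_I=(Md)_I$ leaves the determinant unchanged. Expanding along the new column gives Schur's formula

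$$
\det M_{II}=\sigma\det M_{JJ}. \tag{3.2}
$$

**Lemma 3.1 (a cycle when $\sigma<0$)** *If $\sigma<0$, there is a $q$ for which $x^{(J)}\neq x^{(I)}$ and the Newton-min algorithm cycles between these two nodes.*

PROOF. Take a number $t>0$ larger than every component of $d$ and of $Md$. Define $x$ by the first row of the table below, and choose $q$ so that $w(x)=Mx+q$ is the second row. Put $y:=x-d$. Then $w(y)=w(x)-Md$, and the last two rows follow from the definition of $d$ and (3.1).

$$
\begin{array}{c|ccc}
 & j\in J & j=i & j\in I^c\\ \hline
x_j & t & 0 & 0\\
w_j(x) & 0 & \sigma & t\\ \hline
y_j & t-d_j & -1 & 0\\
w_j(y) & 0 & 0 & t-(Md)_j
\end{array}
$$

The zeros show that $x=x^{(J)}$ and $y=x^{(I)}$, and the middle column shows that $x\ne y$. All entries containing $t$ are positive and $\sigma<0$, so $\mathcal S(x)=I$ and $\mathcal S(y)=J$. Hence $x^+=y$ and $y^+=x$. □

**Remark 3.2 (origin of the cycle)** When $\det M_{JJ}>0$, the vector $q/t$ belongs to the family described in [4; proposition 4.4], with $\varepsilon=-\sigma/t$. □

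## 4 Proof of the characterization

We can now prove theorem 4.2 of [4] in full.

**Theorem 4.1 (Ben Gharbia and Gilbert)** *For a nondegenerate $M\in\mathbb R^{n\times n}$, the following four properties are equivalent.*

*(i) $M\in\mathbf P$.*

*(ii) There is no $q$ for which the Newton-min algorithm on $\mathrm{LCP}(M,q)$ cycles between two distinct nodes.*

*(iii) There are no $q$, $J\subset[\![1,n]\!]$ and $i\in J^c$ for which $x^{(J)}\ne x^{(J\cup\{i\})}$ and the Newton-min algorithm on $\mathrm{LCP}(M,q)$ cycles between these two nodes.*

*(iv) All $J\subset[\![1,n]\!]$ and $i\in J^c$ satisfy $M_{ii}\ge M_{\{i\}J}M_{JJ}^{-1}M_{J\{i\}}$, the right-hand side being $0$ for $J=\varnothing$.*

PROOF. [(i) ⇒ (ii)] Suppose that the algorithm cycles between distinct nodes $x$ and $y$. Lemma 2.2, applied to $x-y$, gives an index $j$ with

$$
(x_j-y_j)\bigl(w_j(x)-w_j(y)\bigr)>0 .
$$

The two factors have the same sign, so one of the steps $x\to y$ and $y\to x$ decreases both $x_j$ and $w_j$. This contradicts lemma 2.1.

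[(ii) ⇒ (iii)] Property (iii) is a special case of (ii).

[(iii) ⇒ (iv)] If (iv) fails for some $J$ and $i$, then $\sigma<0$, and lemma 3.1 gives a cycle forbidden by (iii).

[(iv) ⇒ (i)] Property (iv) says that $\sigma\ge0$ for all $J$ and $i$. Starting from $\det M_{\varnothing\varnothing}=1$ and adding one index at a time, (3.2) shows that every principal minor is nonnegative. None is zero, so $M\in\mathbf P$. □

The consequence drawn in [4; corollary 4.3] follows at once. As there, **NM** denotes the class of nondegenerate matrices for which the algorithm converges for every $q$ and from every starting point.

**Corollary 4.2 (convergence forces P-matricity)** $\mathbf{NM}\subset\mathbf P$.

PROOF. If $M$ is nondegenerate and not in $\mathbf P$, theorem 4.1 gives a $q$ and a cycle between two distinct nodes. Started at either of them, the algorithm does not converge. □

## Conclusion

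For a nondegenerate matrix, the characterization reduces to two facts. If $M\in\mathbf P$, a round trip between two distinct nodes would have to lower both members of some complementary pair in one of its two steps, which the algorithm never does. If $M\notin\mathbf P$, some Schur complement $\sigma$ is negative, and the table in lemma 3.1 displays a cycle. Lemma 2.1 holds however ties $x_j=w_j(x)$ are resolved, and the table contains no tie. The theorem therefore remains true under any other rule for breaking ties.
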